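# A Resource Allocation Algorithm with Semi-Bandit Feedback that Adapts to Every Instance at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly splits a unit of resource between $K$ arms. The success probability of each arm grows linearly with its share, up to an unknown cut-off. Dagan and Crammer proved a logarithmic regret bound whose coefficient is a sum of inverse gaps. We replace the inverse gap $1/\gamma$ by an explicit cost $c(\gamma)\le1/\gamma$, which can be arbitrarily smaller. In particular, the gap between the last fully served arm and the next one moves from the denominator to the numerator. For every instance and horizon $n$, we prove a local lower bound that matches our bound up to a factor $O(\log n)$ and an additive $O(K\log n)$. If only the cut-offs of the best arms, up to the partly served one, are fixed, the factor is an absolute constant. The resulting rate has a regime of $n^{2/3}$ growth.

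## 1 Introduction

We consider the allocation problem of Lattimore, Crammer and Szepesvári (2014). In round $t$ the learner gives $M_{k,t}\ge0$ to arm $k=1,\dots,K$, subject to $\sum_kM_{k,t}\le1$. The arms then succeed independently, arm $k$ with probability $\min(1,M_{k,t}/\nu_k)$. The learner sees every outcome but does not know the cut-offs $\nu_k$. It seeks as many successes as possible in $n$ rounds.

Lattimore et al. (2014) obtained regret $O(\log^2n)$ on a fixed instance, using the fact that outcomes have low variance near the cut-off. They also proved a worst-case lower bound $\Omega(\sqrt{Kn})$. Dagan and Crammer (2018) used the fact that a failure certifies a lower bound on the cut-off, and reached $O(\log n)$. Theirs is the best published finite-time bound that we know of. It diverges when two cut-offs at the margin of the optimal allocation approach each other.

We determine how hard such instances are. The optimal allocation serves some arms fully and gives the remainder to one more arm. To identify that arm, a learner can borrow resource from the served arms and test candidates closer to their cut-offs, where the noise is smaller. Its regret is governed by the price of this loan. We give one algorithm that chooses the right loan without knowing the instance or the horizon, together with a lower bound at every instance.

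Other work changes the model, to several resources (Lattimore et al., 2015), gradient feedback (Fontaine et al., 2020) or censored rewards (Bachoc et al., 2025; Montanari et al., 2026). Variance-adaptive rates for ordinary bandits appear in Qin et al. (2023). The exponent $2/3$ is familiar from partial monitoring with costly information (Bartók et al., 2014).

We use several known ideas. Lower bounds certified by failures, and probes slightly above them, are due to Dagan and Crammer. Our index rules are optimistic (Auer et al., 2002a). One of them pays for underestimating the best arm in expectation, as in Audibert and Bubeck (2009). Staged elimination and squaring of the horizon appear in Auer and Ortner (2010). The lower bound hides one good arm among bad ones, as in Auer et al. (2002b).

## 2 Single Arm Problem

We first explain how one cut-off $\nu$ is tracked. Keep a lower bound $L$ and a clock $r$, which starts at $11$. Allocate $Le^\sigma$, where $\sigma=11/r$. After a failure, replace $L$ by $Le^\sigma$. After a success, add one to $r$. This is a multiplicative version of the rule of Dagan and Crammer, in which failures do not advance the clock. Write $z_+=\max(z,0)$ and $\log^+z=(\log z)_+$.

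**Lemma 1.** Let $L,\nu,\sigma>0$, and let $\phi=(1-Le^\sigma/\nu)_+$ be the failure probability. Then
$$(1-L/\nu)_+\le\phi+\sigma,\qquad (1-\phi)\log^+(\nu/L)\le\phi+\sigma .$$

*Proof.* Put $z=\log^+(\nu/(Le^\sigma))$. Then $\phi=1-e^{-z}$ and $\log^+(\nu/L)\le z+\sigma$. Use $1-e^{-z-\sigma}\le\phi+\sigma$ and $ze^{-z}\le1-e^{-z}$. ∎

A failure lowers the potential $r\log(\nu/L)$ by $11$, while successes raise it by at most $\phi+\sigma$ per round in expectation. We will use this to count failures when many arms share the budget.

## 3 Multi-Arm Problem

For the analysis, label the arms so that $0<\nu_1\le\dots\le\nu_K<\infty$, and put $\nu_0=0$. Let $\ell$ be the largest index with $\nu_1+\dots+\nu_\ell\le1$. If $\ell<K$, define
$$\lambda=\nu_{\ell+1},\qquad p=\frac{1-\nu_1-\dots-\nu_\ell}{\lambda},\qquad q=1-p,\qquad \Delta_k=1-\frac\lambda{\nu_k}\quad(k>\ell).$$
The optimal allocation fills arms $1,\dots,\ell$, and arm $\ell+1$ succeeds with probability $p$. Its value is $V^*=\ell+p$, or $V^*=K$ if $\ell=K$. The regret $\mathrm{Reg}_n(\nu)$ is $nV^*$ minus the expected number of successes.

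Three more numbers describe the price of borrowing:
$$\delta=1-\frac{\nu_\ell}\lambda,\qquad \eta=(\delta-p)_+,\qquad s=\frac{\lambda}{\nu_{\ell-1}}\quad(s=\infty\text{ if }\ell\le1).$$
Here $\eta$ is the failure probability of arm $\ell+1$ when it also receives the whole share of arm $\ell$. Define
$$c(\gamma)=\frac q\gamma\,\psi(\gamma),\qquad \psi(\gamma)=\min\Big\{1,\ \delta+\eta\min\Big(\frac\delta\gamma,\,s\Big)\Big\},\qquad c(0)=\infty .$$

Informally, $c(\gamma)$ is the regret needed to detect a relative gap $\gamma$ by the cheapest of three methods:

- Using only the remainder costs $q/\gamma$.
- Borrowing from arm $\ell$ costs about $q\delta$ per round, for $(\eta+\gamma)/\gamma^2$ rounds.
- Borrowing also from arm $\ell-1$ costs about $q(\delta+\eta s)$ per round, for $1/\gamma$ rounds.

Finally, let
$$\rho_n(\nu,h)=\inf_{0<\gamma\le1}\Big\{np\gamma+\sum_{k=\ell+2}^K\min\big(c(\gamma),\,h\,c(\Delta_k)\big)\Big\},$$
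with $\rho_n=0$ if $\ell=K$.

**Our Contribution.** Below, $C$ is an absolute constant, and $\lesssim$ hides such a constant.

**Theorem 1.** The algorithm of Section 4 knows only $K$. For every $\nu$ and every $n\ge2$ it satisfies
$$\mathrm{Reg}_n(\nu)\le C\big(K\log n+\rho_n(\nu,\log n)\big).$$

In this notation, Theorem 2 of Dagan and Crammer (2018) gives a constant times
$$\Big(\ell+\frac1\delta+\sum_{k\ge\ell+2}\frac1{\Delta_k}\Big)\log n+(\ell+1)\max\Big(1,\log\frac1{\nu_1}\Big)+K\log K. \tag{1}$$
Letting $\gamma\to0$ in Theorem 1 gives a constant times $\big(K+\sum_{k\ge\ell+2}c(\Delta_k)\big)\log n$. The coefficient of $\log n$ in (1) is at least $K$, and $c(\gamma)\le1/\gamma$. So Theorem 1 implies (1).

The gain is unbounded. If $\delta\le p$ or $s=O(1)$, then $c(\Delta_k)\lesssim\delta/\Delta_k$, so a small $\delta$ helps. For example, suppose the cut-offs form an arithmetic progression and $3\le\ell<K$. Then $s\le3$ and $\delta\le2\Delta_k$, so the regret is $O(K\log n)$ for every spacing. In contrast, (1) diverges as the spacing shrinks.

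For the lower bound, let $\mathcal N(\nu)$ consist of the instances, in any order of the arms, whose sorted cut-offs equal those of $\nu$ in places $1,\dots,\ell+1$ and are at least those of $\nu$ elsewhere. The bound of Theorem 1 at $\nu$ holds throughout $\mathcal N(\nu)$, because $c$ is nonincreasing.

**Theorem 2.** For every $\nu$ with $\ell\le K-2$, every $n$ and every algorithm, some $\nu'\in\mathcal N(\nu)$ has
$$\mathrm{Reg}_n(\nu')\ge\big(\rho_n(\nu,1)-4K\big)/C.$$

The proof, in Appendix B, shows that no allocation buys information more cheaply than the three methods above, up to a constant. Since $\rho_n(\nu,h)\le h\rho_n(\nu,1)$ for $h\ge1$, the main terms of the two theorems differ by a factor $O(\log n)$. When all $\Delta_k$ vanish, $h$ plays no role, and optimizing $\gamma$ gives the following.

**Corollary 3.** Fix the $\ell+1$ smallest cut-offs, and let the other $m=K-\ell-1\ge1$ be arbitrary. With $0\cdot\infty=0$, put
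$$\rho^*=\min\Big\{\sqrt{pqmn},\ \ \sqrt{pq(\delta+\eta s)mn},\ \ \sqrt{pq\delta mn}+(q\delta\eta m)^{1/3}(pn)^{2/3}\Big\}.$$
For every $n\ge2$, the minimax regret over these instances lies between $\rho^*/C-CK$ and $C(\rho^*+K\log n)$. One algorithm attains the upper bound for all choices of the fixed cut-offs.

If $\delta\le p$, then $\rho^*=\sqrt{pq\delta mn}$. For a different behavior, take $K=3$, $\nu_1=1-\epsilon$ and $\nu_2=1+\epsilon$ with small $\epsilon$. Then $\rho^*$ has order $\epsilon^{4/3}n^{2/3}$ for $\epsilon^{-2}\le n\le\epsilon^{-5}$, and order $\sqrt{\epsilon n}$ afterwards.

## 4 Algorithm

The algorithm tracks the cheap arms as in Section 2. Meanwhile it finds $\ell$ and estimates $q$ and $\delta$. It then tries all three sampling methods with a common allowance of regret, which it keeps doubling.

We describe a run with parameter $N\ge4$, and put $\Lambda=\lceil40\log(KN)\rceil$. The full algorithm makes fresh runs with $N=4,16,256,\dots$, squaring each time. Each run lasts $N$ rounds.

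### 4.1 Steps

Initially $L_k=1/(KN)$ and $r_k=11$. Put $\sigma_k=11/r_k$ and $U_k=L_ke^{\sigma_k}$.

A run consists of *steps*. At the start of a step, sort the arms so that $L_{(1)}\le\dots\le L_{(K)}$. Let $A$ be the longest prefix with $\sum_AU_k\le1$, and let $a=|A|$. If $a<K$, let $j$ be the next arm, and put
$$x=L_j,\qquad R=\min\Big(x,\,1-\sum_{k\in A}U_k\Big).$$
The learner chooses an arm $J\notin A$. It may *test* $J$, and it then plays an *ordinary round*.

- **Test at level $Q$.** Give $Q$ to $J$. Share the rest among $A$ in increasing order of *reference amounts*, each arm receiving up to its reference amount. These amounts are the current $L_k$ unless stated otherwise. No $L_k$ or $r_k$ changes.
- **Ordinary round.** Give $U_k$ to each $k\in A$ and $R$ to $J$. If $k\in A$ fails, set $L_k\leftarrow U_k$. Otherwise add one to $r_k$. Also add one to $r_j$.

If $a=K$, the step is an ordinary round without $j$ or $J$. Define the observable quantities
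$$u=\frac{3K}N+2\sum_{k\in A\cup\{j\}}\sigma_k,\qquad \Gamma=6K\Lambda+2\sum u+2F_A .$$
The last sum is over the steps played so far, and $F_A$ counts the failures of arms of $A$ in their ordinary rounds.

### 4.2 Index rules

A copy of an index rule chooses $J$ and sees its outcome at some level, either in a test or in an ordinary round. Starting from zero, it records each arm's successes $Z_k$, failures $F_k$ and sum of levels $Y_k$.

- **Rule I** maximizes $(Z_k+F_k/2+\Lambda)/Y_k$ over $k\notin A$.
- **Rule II with bonus $\beta$** maximizes $(Z_k+\beta)/Y_k$ over a given set $B$.

A ratio with $Y_k=0$ is infinite.

### 4.3 Phases

Each value $a<K$ has its own sequence of phases, which advances only in steps with $|A|=a$. Stopping conditions are checked after each such step.

1. Take $J=j$, without tests, until the sum of $R/x$ over the phase exceeds $2\Gamma$.
2. Use Rule I on the ordinary rounds, without tests, until its number of failures $F$ is at least $10\Gamma$. If this took $n'$ steps, set $\hat q=3F/n'$.
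3. Use Rule I on tests at level $L_{(a)}$, with the same stopping condition, and set $\hat\delta=3F/n'$. Let $A^*$ be the most frequent value of $A$ in this phase. If $a=0$, skip the phase and set $\hat\delta=1$, $A^*=\emptyset$.
4. In steps with $A\ne A^*$, act as in Phase 3, using one fresh copy of Rule I that never stops. In steps with $A=A^*$, run the stages below.

### 4.4 Stages

For $a\ge1$, let $G=1-L_{(1)}-\dots-L_{(a-1)}$. This is the largest level available by borrowing from one arm. In the first step of the first stage, save a *snapshot* of $(L_k)_{k\in A}$. Let $G_0$, $L^0$ and $L'$ be the values of $G$, $L_{(a)}$ and $L_{(a-1)}$ at that time, where defined. Within the stages, a test whose level exceeds the current $G$ uses the snapshot as its reference amounts.

The stages have allowances $b=32\Lambda,64\Lambda,\dots$. They maintain a set $B$, initially the complement of $A^*$. Once $|B|=1$, its member is always chosen, without tests. Otherwise a stage has up to three parts. Arms *marked* during a stage are removed from $B$ only at its end.

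**(i)** Use Rule II with bonus $b$ on the ordinary rounds, without tests, until it has at least $|B|b^2/\hat q$ successes. Mark the arms with $Z_k+b<b^2/(128\Lambda\hat q)$.

**(ii)** If $\hat\delta\le1/10$, run $\mathrm{Search}(G_0,\alpha)$, where $\alpha=\hat q\hat\delta$. Call its floor $y_1$.

**(iii)** If also $a\ge2$, give each $k\in B$ the price $\pi_k=\alpha$. Repeatedly test an arm of least price at level $y_1+\pi_kL'$, and double its price if it fails. Stop when the prices of these tests sum to at least $|B|b$, or the least price exceeds $1/2$. Put $\pi=\min(1,2\min_k\pi_k)$ and run $\mathrm{Search}(y_1+\pi L',\pi)$.

The procedure $\mathrm{Search}(\bar Q,\pi)$ sets $P=\lceil b/\pi\rceil$ and $T=|B|P$, and does the following.

- **Climb.** Set $y_k=L^0$ for $k\in B$. For $i=80|B|,\dots,T$, test an arm of least $y_k$ at level $\min(y_ke^{8|B|/i},\bar Q)$. If it fails, raise $y_k$ to that level. Stop early if all $y_k$ equal $\bar Q$. The *floor* is the final value $y=\min_ky_k$.
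- **Screen.** Make $P$ sweeps through $B$, testing each arm at level $y$ and counting its failures $F_k$. After each sweep, mark the arms with $\sqrt{F_k}>\sqrt{F_{\min}}+\sqrt\Lambda$ and omit them from later sweeps. The minimum is over the arms in that sweep.
- **Pilot.** Make $T$ tests at level $y$ by Rule II with bonus $4$. If $F$ of them fail, set $\beta=4\sqrt{1+F/|B|}$.
- **Select.** Make $T$ tests at level $y$ by a fresh Rule II with bonus $\beta$. Let $J^*$ be the arm of a uniformly random one of these tests.
- **Exploit.** Take $J=J^*$, without tests, until the sum of $R$ over these steps is at least $yTb/\beta$.

## 5 Proof Outline of Theorem 1

We state four lemmas, proved in Appendix A, and deduce the theorem. The conditional expected regret of a round lies in $[0,K]$. So it suffices to analyze the first $n\le N$ steps of a run, and events of probability $O(1/N)$ cost $O(K)$.

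The error of a step is
$$\varepsilon=u+E,\qquad\text{where } E=\sum_{k\in A}(1-L_k/\nu_k)_+ .$$

**Lemma 2.** Over $N$ steps, $\mathbb E\sum\varepsilon\lesssim K\log N$ and $\mathbb E\,\Gamma\lesssim K\Lambda$.

Write $[\ell]=\{1,\dots,\ell\}$. Phase 4 *starts correctly* if
$$A^*=[\ell],\qquad q\le\hat q\le8q,\qquad\delta\le\hat\delta\le8\delta,$$
and some earlier step had $A=[\ell]$ and $\varepsilon\le\min(q,\delta)/4$.

**Lemma 3.** With probability at least $1-1/N$, every Phase 4 that starts does so correctly. The steps outside the stages, excluding those with $A=A^*$ and $|B|=1$, have regret $O(K\log N)$. If $N\le K$, no Phase 4 starts.

A stage is *sound* if Phase 4 started correctly, $\ell+1\in B$ and $|B|\ge2$. This is determined when the stage begins. The next two lemmas are conditional on the history at that time. The *stake* of a stage is the sum of $R/\lambda$ over its steps.

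**Lemma 4.** A sound stage has regret $O(|B|b+\mathbb E\sum\varepsilon)$, where the sum is over its steps. It marks arm $\ell+1$ with probability at most $N^{-4}$.

**Lemma 5.** There is an absolute constant $C_1$ such that the following hold for a sound stage.

(a) If $K/N\le\gamma\le1$ and $b\ge C_1c(\gamma)$, the probability that it is completed with stake below $|B|b/\gamma$ is at most $1/10$.

(b) If $\Delta_k\ge K/N$ and $b\ge C_1\Lambda c(\Delta_k)$, the probability that it is completed and $k$ remains in $B$ is at most $1/10$.

*Proof of Theorem 1.* By Lemma 3 we may assume $N>K$ and $\ell<K$, so $\Lambda\lesssim\log N$. Fix $\gamma\in(0,1]$. We may assume $\gamma\ge K/N$, since raising $\gamma$ to this value adds at most $K$ to the expression defining $\rho_n$.

Steps with $A=[\ell]$ and $B=\{\ell+1\}$ cost at most $\varepsilon$, by (4) below. Let $w_i=|B_i|b_i$ if stage $i$ begins and is sound, and $w_i=0$ otherwise. By Lemmas 2–4, the regret is $O(K\log N+\sum_i\mathbb Ew_i)$.

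Let $i_0$ be the first index with $b_{i_0}\ge C_1c(\gamma)$. At least half of the arms in a sound stage have $k\ge\ell+2$, so we charge $2b_i$ to each of them. Up to stage $i_0$, each such arm is charged $O(\Lambda+c(\gamma))$. If $\Delta_k\ge\gamma$, its expected charge is also $O(\Lambda+\Lambda c(\Delta_k))$. Indeed, beyond the threshold in Lemma 5(b), each stage doubles the charge and divides the survival probability by at least ten. Hence
$$\sum_{i\le i_0}\mathbb Ew_i\lesssim K\Lambda+\sum_{k\ge\ell+2}\min\big(c(\gamma),\Lambda c(\Delta_k)\big).$$

We have $w_{i+1}\le2w_i$, and $w_{i+1}=0$ unless stage $i$ is completed. For $i\ge i_0$, Lemma 5(a) therefore gives
$$\mathbb Ew_{i+1}\le\tfrac15\mathbb Ew_i+2\gamma\,\mathbb E[\text{stake of stage }i;\ w_i>0].$$
By Lemma 6(d) below, the sound stages have total stake at most $np+\sum\varepsilon$. Summing over $i$, the regret of the run is at most a constant times
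$$K\log N+np\gamma+\sum_{k\ge\ell+2}\min\big(c(\gamma),c(\Delta_k)\log N\big). \tag{2}$$

Now consider $n\ge2$ rounds of the full algorithm. Number the runs backwards, with $i=0$ for the last. Run $i$ has at most $4^{1-i}n$ rounds, and $\log N\le2^{1-i}\log n$. Apply (2) to it with $\min(1,2^i\gamma)$ in place of $\gamma$. Since $c(2^i\gamma)\le2^{-i}c(\gamma)$ and $c(1)\le1$, these bounds form a geometric series. Taking the infimum over $\gamma$ completes the proof. ∎

## 6 Summary

The finite-time regret is governed by the cost $c(\gamma)$ of detecting a gap, and one algorithm adapts to this cost at every instance. Two differences between our bounds remain. The additive $K\log n$ is necessary for some instances (Dagan and Crammer, 2018, Theorem 3), but we do not claim this for all. We also do not determine when the factor $\log n$ in front of $c(\Delta_k)$ is needed. The algorithm uses restarts and large constants, and we have not evaluated it experimentally.

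## A Proof of Theorem 1

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $v$ with probability at most $1/v$.

Let $S$ be a running sum of $\{0,1\}$ variables, and $\mu$ the running sum of their conditional means. Fix $\zeta\in(0,1]$ and apply the inequality to $\exp(\pm\zeta S-(e^{\pm\zeta}-1)\mu)$. With probability at least $1-2e^{-\Lambda}$,
$$|S-\mu|\le\zeta\mu+\Lambda/\zeta\quad\text{at all times.} \tag{3}$$

### A.1 A single step

**Lemma 6.** Consider a step with $a<K$, and put $\hat S=1-\sum_AL_k$.

(a) We have $1/(3K)<x\le\nu_{a+1}$, and $x\le\nu_k$ for all $k\notin A$. Also
$$1-\nu_1-\dots-\nu_a\le\hat S+1/N\le R+ux .$$

(b) If $a>\ell$, then $R/x\le2E$. If also $E\le1/2$, then $1-L_{(1)}-\dots-L_{(\ell+1)}\le2xE$.

(c) If $a<\ell$, then $R\ge(1-u)\nu_{a+1}$ and $V^*\le a+1+u$. In particular, $u\ge1$ if $a<\ell-1$.

(d) If $a=\ell$, then $R/\lambda\ge p-u$, and $R/\nu_k\le p+E$ for all $k\notin A$. If also $A\ne[\ell]$, then $E\ge\delta$.

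(e) If steps $t'\le t$ both have $A=[\ell]$, then $E_t\le E_{t'}$ and $R_t/\lambda\ge p-u_{t'}$.

*Proof.* Since $L_k$ rises only to amounts that failed, $L_k\le\max(\nu_k,1/(KN))$.

(a) We have $1<\sum_{A\cup\{j\}}U_k\le eKx$. So arms outside $A$ have $L_k\ge x>1/(KN)$, and therefore $\nu_k\ge x$. One of them has label at most $a+1$. Since $A$ holds the $a$ smallest bounds, $\sum_AL_k\le\nu_1+\dots+\nu_a+1/N$. For either value of the minimum defining $R$,
$$\hat S-R\le\sum_{A\cup\{j\}}(U_k-L_k)\le2x\sum_{A\cup\{j\}}\sigma_k .$$
Finally, $1/N\le3Kx/N$.

(b) The claim is trivial if $E>1/2$. Otherwise each $k\in A$ has $\nu_k\le2x$, so $\nu_k-L_k\le2x(1-L_k/\nu_k)_+$. Sum this over the first $\ell+1$ arms of $A$, whose cut-offs total more than $1$, and use $R\le\hat S$.

(c) The left side of the display in (a) is at least $(V^*-a)\nu_{a+1}$, and $V^*-a\ge1$. Now use $R\le x\le\nu_{a+1}$.

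(d) The first bound follows from (a). The second holds because giving $L_h$ to each $h\in A$ and $R$ to $k$ is feasible, with value $\ell-E+R/\nu_k$. If $A\neq[\ell]$, then $x\le\nu_\ell$ and some arm of $A$ has cut-off at least $\lambda$. That arm contributes at least $\delta$ to $E$.

(e) The $L_k$ only increase and the $\sigma_k$ only decrease. So $E_t\le E_{t'}$ and $x_t\ge x_{t'}\ge R_{t'}\ge(p-u_{t'})\lambda$. At time $t$ we also have $1-\sum_AU_k\ge p\lambda-1/N-2\lambda\sum_A\sigma_k\ge(p-u_{t'})\lambda$. ∎

An ordinary round has expected reward at least $a-E+R/\nu_J$, without the last term if $a=K$. Its regret is therefore $O(\varepsilon)$ if $a=K$ or $a\notin\{\ell-1,\ell\}$. For $a<K$, its regret is at most
$$2\varepsilon+\min\Big(\frac Rx,\,1-\frac R{\nu_J}\Big)\quad\text{in general,}\qquad \varepsilon+\frac R\lambda\Big(1-\frac\lambda{\nu_J}\Big)\quad\text{if }a=\ell. \tag{4}$$

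Next consider a test with $a=\ell\ge1$, and let $\phi$ be the failure probability of $J$. Let bars denote quantities computed from the reference amounts. An arm given $M\le\bar L_k$ succeeds with probability at least $M/\bar L_k-(1-\bar L_k/\nu_k)_+$. Our tests borrow from at most two arms. So, with $\bar S=1-\sum_A\bar L_k$, the regret of the test is at most
$$\phi+\bar E-q+\frac{(Q-\bar S)_+}{\bar L_{(\ell)}}+\frac{(Q-\bar G)_+}{\bar L_{(\ell-1)}}. \tag{5}$$
The last term is absent if $\ell=1$.

### A.2 Proof of Lemma 2

Put $\theta'=1-L_{(1)}-\dots-L_{(\ell)}$ and $\theta=\max(\nu_\ell,\theta',1/(KN))$. This quantity never increases. Every $k\in A$ has $L_k\le\theta$: the first $\ell$ arms have $L_k\le\max(\nu_\ell,1/(KN))$, and later arms of $A$ have $L_k\le\theta'$.

We claim that, if $a<K$,
$$\theta\le x(1+u+3E). \tag{6}$$

First consider $\nu_\ell$, for $\ell\ge1$. Let $h$ arms of $A$ have label at least $\ell$. Then $h(1-x/\nu_\ell)\le E$ and $\sum_AL_k\le1-\nu_\ell+1/N+hx$. By Lemma 6(a), $\nu_\ell\le x(1+u+h)$. This suffices if $h=0$. It also suffices if $\nu_\ell>2x$, since then $h\le2E$. In the remaining case, $\nu_\ell-x\le E\nu_\ell\le2Ex$.

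Now consider $\theta'$. If $a\le\ell$, then $\theta'\le\hat S\le x(1+u)$. If $a>\ell$ and $E\le1/2$, Lemma 6(b) gives $\theta'\le x(1+2E)$. Otherwise use $a-E\le V^*\le\ell+1$, which gives
$$\theta'\le\hat S+(a-\ell)x\le x(2+u+E)\le x(1+u+3E).$$
This proves (6).

Define
$$z_k=\log^+\frac{\min(\nu_k,\theta)}{L_k},\qquad\Phi=\sum_k\big[(r_k-11)z_k-11\log L_k\big].$$
A decrease of $\theta$ cannot raise $\Phi$. Advancing the clock $r_k$ adds $z_k$. A failure of $k\in A$ with $U_k\le\theta$ lowers $\Phi$ by $r_k\sigma_k=11$. A failure with $U_k>\theta$ does not raise $\Phi$. It happens at most once per arm, because that arm never returns to $A$.

Let $f$ be the conditional expected number of failures in $A$ in the ordinary round. By Lemma 1, $E\le f+u/2$, and the successes in $A$ add at most $f+u/2$ to $\Phi$ in expectation. By (6), the clock of $j$ adds at most $u+3E\le3f+5u/2$. Therefore
$$\mathbb E[\Phi_{\rm end}-\Phi_0]\le3\,\mathbb E\sum u-7\,\mathbb EF_A+11K .$$

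Each term $\sigma_k\le1$ of $u$ comes with either a failure or an advance of $r_k$. Hence $\sum u\le2F_A+O(K\log N)$.

Each final $L_k$ is its initial value or an amount allocated in an ordinary round, so $\sum_kL_k\le N+1/N$. By concavity,
$$\Phi_0-\Phi_{\rm end}\le11\sum_k\log(KNL_k)\le11K\log(N^2+1).$$
Together these give $\mathbb EF_A\lesssim K\log N$. Both claims follow, since $\varepsilon\le f+3u/2$. ∎

### A.3 Proof of Lemma 3

If $N\le K$, Phase 1 never ends. By (4) and Lemma 2, the regret is $O(N+K\log N)=O(K\log N)$. So assume $N>K$.

Apply (3) with $\zeta=1/2$ to $F_A$ and to the total failures of each copy of Rule I. Apply it with $\zeta=1$ to the failures of each arm in each copy. There are at most $3K$ copies, so all these bounds hold with probability at least $1-1/N$. We work on this event. It gives $\sum\varepsilon+2K\Lambda\le\Gamma$ at all times.

Consider a copy of Rule I. Its levels $Q_t$ are at most $x$, so they exceed neither $\nu_J$ nor $\nu_{a+1}$. By (3), every arm's index is at least $1/\nu_k$. One of the arms $1,\dots,a+1$ is always available, so the chosen arm $k$ has index at least $1/\nu_{a+1}$. Rearranging gives $F_k\le2\sum(1-Q_t/\nu_{a+1})+2\Lambda$, where the sum is over its previous plays. Thus the copy's total failures satisfy
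$$F\le2\sum_t(1-Q_t/\nu_{a+1})+3K\Lambda. \tag{7}$$

If $a>\ell$, Phase 1 never ends, by Lemma 6(b). If $a<\ell$, then (7) and Lemma 6(c) give $F\le2\Gamma$, so Phase 2 never ends.

Let $a=\ell$. Write $v=q$ in Phase 2 and $v=\delta$ in Phase 3. In both phases,
$$1-Q_t/\lambda\le v+\varepsilon_t,\qquad1-Q_t/\nu_J\ge v-\varepsilon_t .$$
For Phase 2 this is Lemma 6(d). For Phase 3, use $\nu_\ell(1-E)\le L_{(\ell)}\le\nu_\ell+1/(KN)$, and note that either $\nu_J\ge\lambda$ or $E\ge\delta$.

By (3) and (7), after $n'$ steps of the phase,
$$n'v/2-\Gamma\le F\le2n'v+2\Gamma.$$
When the phase ends, $F\ge10\Gamma$. So $0.4F\le n'v\le2.2F$, and $3F/n'\in[v,8v]$. Moreover, the average of $\varepsilon$ over the phase is at most $\Gamma/n'\le v/4$.

By Lemma 6(d), at most a quarter of the steps of Phase 3 have $A\ne[\ell]$. Hence $A^*=[\ell]$. The step of least error in Phases 2 and 3 has $\varepsilon\le\min(q,\delta)/4$, and so has $A=[\ell]$. Thus Phase 4 starts correctly. This also holds for $\ell=0$, where $\delta=1$.

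It remains to bound the regret. By (4) and the stopping conditions, Phases 1 and 2 cost $O(\mathbb E\Gamma+\mathbb E\sum\varepsilon)$ for $a\in\{\ell-1,\ell\}$. Steps with other values of $a$ cost $O(\varepsilon)$ each.

For a test at level $L_{(\ell)}$, the fourth term of (5) is at most $1-R/\lambda\le q+u$, and the fifth vanishes. With (4), the whole step costs at most $2\phi+2\varepsilon$. Phase 3 has at most $10\Gamma+1$ failed tests. The steps of Phase 4 with $A\ne[\ell]$ have $\delta\le\varepsilon$, so by (7) they have at most $4\Gamma$ failed tests. Lemma 2 finishes the proof. ∎

### A.4 Rule II and the search

**Lemma 7.** Run Rule II with bonus $\beta\ge4$ on a set $B$ whose least cut-off is $\lambda$. Suppose the levels are predictable and satisfy $0\le1-Q_t/\lambda\le\bar q\le1$. Stop at a bounded stopping time, with at most $\bar Z$ successes. Then
$$\mathbb E\sum_t\frac{Q_t}\lambda\Delta_{J_t}\lesssim|B|\beta+\frac{\bar q\bar Z}\beta .$$

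*Proof.* Write $W_k=Y_k/\lambda$, and let $*$ be an arm with cut-off $\lambda$. Let $\xi$ be the supremum over time of $(W_*/(Z_*+\beta)-1)_+$. If $\bar q=0$, then $\xi=0$.

Otherwise fix $v>0$. A Bernoulli variable $X$ with mean $1-q'$ satisfies
$$\log\mathbb E\exp\Big(\zeta\Big(\frac{1-q'}{1+v}-X\Big)\Big)=\log\big(1+q'(e^\zeta-1)\big)-\zeta\,\frac{v+q'}{1+v}.$$
For $q'\in(0,1]$ this is nonpositive at $\zeta=\log(1+v/q')$, because $(v+q')\log(1+v/q')$ decreases in $q'$. By convexity it is nonpositive at $\zeta=\log(1+v/\bar q)$ whenever $q'\le\bar q$. The same is clear for $q'=0$. Ville's inequality gives $\Pr(\xi>v)\le(1+v/\bar q)^{-\beta}$, so $\mathbb E\xi\le\bar q/(\beta-1)$.

An arm is chosen only when $W_k\le(1+\xi)(Z_k+\beta)$, and one play adds at most $1$ to $W_k$. Hence
$$\sum_k(W_k-Z_k)\le\xi\bar Z+|B|\big((1+\xi)\beta+1\big).$$
The expectation of the left side is the quantity to be bounded. ∎

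Fix a sound stage. By Lemma 6(e), its steps satisfy $E\le\delta/4$ and $1-R/\lambda\le5q/4$. The same holds at the snapshot. Tests occur only if $\delta\le1/10$. In that case, for both kinds of reference amounts,
$$\bar L_{(\ell)}\ge(1-\delta-\bar E)\lambda\ge\tfrac78\lambda,\qquad \bar G\le\tfrac54\lambda\ \Longrightarrow\ q\ge\tfrac12. \tag{8}$$
The implication follows from $G\ge R+L_{(\ell)}$.

In (5) we have $(Q-\bar S)_+/\lambda\le q+u+(Q/\lambda-1)_+$ and $\lambda/\bar L_{(\ell)}\le1+2(\delta+\bar E)$. If current amounts are used, then $\bar E\le\varepsilon$ and $Q\le\bar G$. If the snapshot is used, then $Q$ exceeds the current $G$. By (8), either $Q\ge5\lambda/4$ or $q\ge1/2$, and so $\bar E\lesssim(Q/\lambda-1)_++q\delta$.

The accompanying ordinary round costs at most $\varepsilon+\Delta_J\le\varepsilon+\phi+(Q/\lambda-1)_+$. So a step with a test has regret
$$\lesssim\ \varepsilon+q\delta+\phi+(Q/\lambda-1)_++(Q-G_0)_+/L', \tag{9}$$
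without the last term if $\ell=1$. In both calls of $\mathrm{Search}(\bar Q,\pi)$, the second and last terms are at most $\pi$.

The tests of a search depend only on their own outcomes. We may therefore draw all of them in advance, which defines $y$, $\beta$ and $J^*$ even if the horizon interrupts the search.

**Lemma 8.** Consider a search in a sound stage. Put $D=(1-\bar Q/\lambda)_+$ and $f=1-y/\lambda$. Conditionally on its start:

(a) $0\le f\le1/8$ and $\mathbb Ef\lesssim D+1/P$.

(b) Except with probability $2(KN)^{-9}$, the screen does not mark $\ell+1$, and, if completed, marks every $k\in B$ with $\Delta_k>5\big(\sqrt{\Lambda f/P}+\Lambda/P\big)$.

(c) $\mathbb E[\beta\mid f]\lesssim1+\sqrt{fP}$.

(d) Its regret is $O\big(|B|(b+DP)+\mathbb E\sum\varepsilon\big)$.

*Proof.* (a) We have $7\lambda/8\le L^0\le y\le y_{\ell+1}\le\lambda$. Put $\tau_i=8|B|/i$. Before test $i$, let $z_i$ and $\bar z_i$ be the maximum and the mean over $B$ of $\log^+(\min(\lambda,\bar Q)/y_k)$. Both are at most $1$.

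If $z_i\ge\tau_i$, the test fails with probability at least $1-e^{-(z_i-\tau_i)}\ge(z_i-\tau_i)/2$. Such a failure lowers the mean by $8/i$. So in all cases
$$\mathbb E\bar z_{i+1}\le\mathbb E\bar z_i-\frac4i\,\mathbb Ez_i+\frac{32|B|}{i^2}. \tag{10}$$
This is a many-arm form of the single-arm recursion of Dagan and Crammer. Since $z_i\ge\bar z_i$, induction gives $\mathbb E\bar z_i\le80|B|/i$. Sum (10) over $T/2\le i\le T$. As $z_i$ is nonincreasing, $\mathbb Ez_{T+1}\lesssim|B|/T=1/P$. Finally, $f\le D+z_{T+1}$.

(b) At level $y$, arm $k$ fails with probability $f_k=f+(1-f)\Delta_k$. For a binomial variable $S$ with mean $\mu$, the Chernoff bound gives $\Pr(|\sqrt S-\sqrt\mu|>v)\le2e^{-v^2}$, because $z\log(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$. So, except with the stated probability, $|\sqrt{F_k}-\sqrt{if_k}|\le\sqrt\Lambda/2$ after every sweep $i\le N$ that includes $k$. Then $\ell+1$ is never marked, and a completed screen marks $k$ if $\sqrt{Pf_k}>\sqrt{Pf}+2\sqrt\Lambda$. Squaring gives the claim.

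(c) Given $f$, Lemma 7 shows that the pilot has $O(|B|+fT)$ failures in expectation. Apply Jensen's inequality.

(d) There are at most $4T$ tests, so the terms bounded by $\pi$ in (9) total $O(|B|b)$. We bound the remaining terms for each part of the search.

*Climb.* Levels exceed $\lambda$ only here, by a relative amount at most $2\tau_i$. Over at most $N$ tests this totals $O(|B|\log N)$. The failures with $z_i\ge\tau_i$ number at most $\sum_i\frac i8(\bar z_i-\bar z_{i+1})$. Summation by parts bounds the mean of this by $O(|B|\log N)$. Any other failure leaves $y_k>\lambda$ or $y_k=\bar Q$. That arm is not tested again in the climb, so there are at most $|B|$ such failures.

*Screen.* On the event in (b), every arm has at most $2F_{\ell+1}+2\Lambda+1\lesssim fP+\Lambda$ failures. The complementary event contributes $O(1)$.

*Pilot and Select.* By Lemma 7 and (c), these have $O(|B|(1+fP))$ failures in expectation, given $f$.

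*Exploit.* Given $f$ and $\beta$, Lemma 7 gives $T\,\mathbb E\Delta_{J^*}\lesssim|B|\beta+fT/\beta$. By (4), the regret beyond $\sum\varepsilon$ is at most $\Delta_{J^*}(Tb/\beta+1)$. Its conditional mean is therefore $O(|B|b(1+fP/\beta^2))$.

Each pilot test fails with conditional probability at least $f$, so the pilot's $F$ stochastically dominates a $\mathrm{Bin}(T,f)$ variable. Hence $fT\,\mathbb E[1/(F+1)\mid f]\le1$, and $\mathbb E[fP/\beta^2]\le1$.

Adding these bounds, and using (a) and $b\ge\Lambda$, proves (d). ∎

### A.5 Proof of Lemma 4

*Regret.* We omit the terms $\varepsilon$. By (4) and Lemma 7, with $\bar q=\min(1,2q)$ and $\bar Z=|B|b^2/\hat q+1$, part (i) costs $O(|B|b)$.

In part (ii), $D>0$ implies $q\ge1/2$, by (8). Also $D\le1-L^0/\lambda\le5\delta/4$. So $D\lesssim\alpha$, and Lemma 8 gives cost $O(|B|b)$. With subscript $1$ for this search, it also gives $\mathbb E[f_1P_1]\lesssim b$.

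In part (iii), $y_1\le\min(G_0,\lambda)$ and $L'\le\lambda$. By (9), a test of price $\pi_k$ costs $O(\pi_k+\phi)$. The prices total at most $|B|b+1$. Since $\alpha\ge N^{-2}$, each arm fails $O(\log N)$ times. The second search has $DP\le f_1P_1$. So this part also costs $O(|B|b)$.

*Marks.* The searches are covered by Lemma 8(b). In part (i), put $W_k=Y_k/\lambda$ and $\tau=16q\Lambda/b\le1/2$. If $q\le1/4$, the conditional failure probabilities of arm $k$ sum to at most $(4q+\Delta_k)W_k$. If $q>1/4$, the same bound holds for its success probabilities. Apply (3) with $\zeta=4\Lambda/b$. Except with probability $2Ke^{-\Lambda}$, for all $k\in B$ and at all times,
$$|Z_k-(1-\Delta_k)W_k|\le(\tau+\Delta_k/4)W_k+b/4. \tag{11}$$
So the scaled index $I_k=(Z_k+b)/W_k$ satisfies
$$I_{\ell+1}\ge1-\tau+\frac{3b}{4W_{\ell+1}},\qquad I_k\le1+\tau-\frac34\Delta_k+\frac{5b}{4W_k}. \tag{12}$$

If part (i) is completed, some arm $h$ has at least $b^2/(8q)$ successes. Just before its last play, $Z_h-b/4\ge b^2/(10q)$. By (11), at that time
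$$I_h\le(1+\tau)\frac{Z_h+b}{Z_h-b/4}\le1+2\tau .$$
Since $h$ was chosen, (12) gives $W_{\ell+1}\ge b/(4\tau)$. At the end, therefore,
$$Z_{\ell+1}+b\ge(1-\tau)W_{\ell+1}\ge\frac b{8\tau}\ge\frac{b^2}{128\Lambda\hat q},$$
so $\ell+1$ is not marked. The exceptional probabilities total at most $N^{-4}$. ∎

### A.6 Proof of Lemma 5

Take $h=1$ in (a). In (b), take $h=\Lambda$ and $\gamma=\Delta_k$. In both cases $\gamma\ge K/N$ and $b\ge C_1hc(\gamma)$. We choose a small absolute constant $c_0\le1/80$ in Case 3, and then take $C_1\ge2$ large.

**Case 1: $\psi(\gamma)\ge c_0$.** Then $b\ge C_1c_0hq/\gamma$, and part (i) suffices.

For (a), the expected number of successes while the stake stays below $|B|b/\gamma$ is at most $|B|b/\gamma$. By Markov's inequality, part (i) ends in that time with probability at most $8q/(b\gamma)\le1/10$.

For (b), we have $\Delta_k\ge8\tau$. By (12), arm $k$ is chosen only while $W_k\le5b/(2\Delta_k)$. By (11), it ends with $Z_k+b\le8b/\Delta_k$. For large $C_1$ this is below the marking threshold.

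In the other two cases $\delta\le\psi(\gamma)<1/80$, so part (ii) is run. Since $G_0\ge1-\nu_1-\dots-\nu_{\ell-1}-1/N$ and $\lambda>1/(3K)$, its search has $D\le\eta+3\gamma$. By Lemma 8(a),
$$\mathbb Ef_1\lesssim\eta+\gamma+\alpha/b. \tag{13}$$
We show that, with probability at least $0.95$, one of the searches satisfies
$$\sqrt{hf/P}+h/P\lesssim\gamma/\sqrt{C_1}, \tag{14}$$
where the hidden constant does not depend on $C_1$.

**Case 2: $\psi(\gamma)<c_0$, and $\eta=0$ or $\delta/\gamma\le s$.** Here $c(\gamma)=q\delta(\gamma+\eta)/\gamma^2$. Since $\alpha\le64q\delta$,
$$\frac h{P_1}\le\frac{h\alpha}b\lesssim\frac{\gamma^2}{C_1(\gamma+\eta)}.$$
Now (13) and Markov's inequality give (14) for the first search.

**Case 3: $\psi(\gamma)<c_0$, $\eta>0$ and $s<\delta/\gamma$.** Here $\ell\ge2$, $q\ge1/2$ and $\psi(\gamma)=\delta+\eta s$. Also $b\ge C_1s/2$, and $\lambda/L'\le2s$ because the snapshot has $E\le1/2$.

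Let $\omega=(\lambda-y_1)/L'$ be the price at which the tests of part (iii) reach $\lambda$. By (13),
$$\mathbb E\omega\lesssim s(\eta+\gamma+\alpha/b)\lesssim\psi(\gamma).$$
So with probability at least $0.99$ we have $\omega\lesssim\psi(\gamma)$. Choose $c_0$ so that this implies $\omega\le1$.

Arm $\ell+1$ cannot fail at a price of at least $\omega$. Hence $\pi\le2\alpha+4\omega\lesssim\psi(\gamma)$.

A test of price below $\omega/2$ fails with probability at least $\omega L'/(2\lambda)$. The distinct prices below $\omega/2$ sum to at most $\omega$. So the expected total price of such tests is at most $2|B|\lambda/L'\le4|B|s$. Except with probability $4s/b\le8/C_1$, they do not exhaust the allowance $|B|b$. The least price then reaches $\omega/2$, and so $\pi\ge\omega$.

On these events the second search has $D=0$ and $h/P\le h\pi/b\lesssim\gamma/C_1$. Lemma 8(a) and Markov's inequality give (14).

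**Conclusion of Cases 2 and 3.** For large $C_1$, claim (b) follows from (14) and Lemma 8(b). For (a), Lemma 8(c), (14) and Markov's inequality give $\beta/P\le7\gamma/8$, except with further probability $0.01$. Completing that search then requires stake at least
$$\frac y\lambda\cdot\frac{Tb}\beta\ge\frac{|B|b}\gamma .\qquad∎$$

## B Proof of Theorem 2

Write $\rho=\rho_n(\nu,1)$. We may assume $\rho>4K$. Since $\rho\le np/2+2K$, this gives $\rho<np$. Put $\gamma=\rho/(2np)<1/2$. By the definition of $\rho$, and since $c(1/2)\le2$,
$$\Sigma:=\sum_{k\ge\ell+2:\ \Delta_k\le1/2}c\big(\max(\gamma,\Delta_k)\big)\ge\rho/2-2K>0 .$$

**The instances.** If no term of $\Sigma$ exceeds $\Sigma/2$, let $\mathcal U$ be its index set and put $g_k=\max(\gamma,\Delta_k)$. Otherwise let $\mathcal U=\{\ell+1,\ell+2\}$, and give both arms $g_k=\max(\gamma,\Delta_{\ell+2})$. In both cases the weights $w_k=c(g_k)$ have sum $W\ge\Sigma$, and none exceeds $W/2$.

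Define a reference instance, with law $\mathbb P_0$, as follows. Arms $1,\dots,\ell$ keep their cut-offs. Arm $k\in\mathcal U$ has cut-off $\lambda/(1-g_k)$. Every other arm has cut-off $\max(\nu_K,2\lambda)$, which we also write as $\lambda/(1-g_k)$.

For $k\in\mathcal U$, let $\mathbb P_k$ be the law after lowering the cut-off of arm $k$ to $\lambda$. Swapping the labels $k$ and $\ell+1$ shows that this instance lies in $\mathcal N(\nu)$.

**The cost of an allocation.** Put $v_k=M_k/\lambda$ for $k>\ell$, and $v=\sum_{k>\ell}v_k$. Define
$$\kappa(v)=\max\big\{\delta(v-p)_+,\ (s-1)(v-p-1+\delta)_+\big\},$$
omitting the second entry if $\ell\le1$.

Resource withheld from arms $1,\dots,\ell$ costs at least $1/\nu_\ell\ge(1+\delta)/\lambda$ per unit. Beyond the first $\nu_\ell$ units, it costs at least $1/\nu_{\ell-1}$ per unit. So these arms earn at most $\ell-(v-p)_+-\kappa(v)$. Under $\mathbb P_k$, the regret of the allocation is therefore at least $d-g_kv_k$, where
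$$d=(p-v)_++\kappa(v)+\sum_{h>\ell}g_hv_h\ \ge\ \gamma p. \tag{15}$$

**The information in an allocation.** Let $\chi_k^2$ be the chi-square divergence of the outcome of arm $k$ under $\mathbb P_k$ from that under $\mathbb P_0$. If $v_k\le1$, then
$$\chi_k^2=\frac{g_k^2v_k}{(1-g_k)(1-v_k+g_kv_k)}.$$
If $v_k>1$, then $\chi_k^2\le g_k/(1-g_k)$. Since $g_k\le1/2$, we always have $\chi_k^2\le2g_k$, and $\chi_k^2\le2g_k^2v_k/(1-v_k)$ when $v_k<1$. We claim that
$$w_k\chi_k^2\le12\big(g_kv_k+\kappa(v_k)\big). \tag{16}$$

If $v_k\le(1+p)/2$, then $\chi_k^2\le4g_k^2v_k/q$. As $w_k\le q/g_k$, (16) holds.

Otherwise $\kappa(v_k)\ge q\delta/2$. Use
$$w_k\le\frac{q\delta}{g_k}+\frac{q\eta}{g_k}\min\Big(\frac\delta{g_k},s\Big).$$
The first term contributes at most $2q\delta\le4\kappa(v_k)$ to $w_k\chi_k^2$. For the second, assume $\eta>0$.

- If $v_k\le1-\eta/2$, then $\chi_k^2\le4g_k^2/\eta$. The contribution is at most $4q\delta\le8\kappa(v_k)$.
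- If $v_k>1-\eta/2$, feasibility forces $\ell\ge2$, and $\kappa(v_k)\ge(s-1)\eta/2$. The contribution is at most $2q\eta s\le2\eta(s-1)+2q\delta\le8\kappa(v_k)$.

This proves (16). The function $\kappa$ is convex and vanishes at $0$, so it is superadditive. Hence
$$\sum_{k\in\mathcal U}w_k\chi_k^2\le12d. \tag{17}$$

**Change of measure.** Let $D=\min(np\gamma,W/768)$, and let $\tau$ be the first round with $\sum_{t\le\tau}d_t\ge D$. By (15), $\tau\le n$. Define
$$\mathcal E_k=\Big\{\sum_{t\le\tau}g_kv_{k,t}\le\frac12\sum_{t\le\tau}d_t\Big\}.$$
These events are determined before the outcomes of round $\tau$ are seen. At most one of them fails, so $\sum_kw_k\mathbb P_0(\mathcal E_k)\ge W/2$. By (15), the regret under $\mathbb P_k$ is at least $\frac D2\mathbb P_k(\mathcal E_k)$.

The law $\mathbb P_k$ is absolutely continuous with respect to $\mathbb P_0$. Consider its likelihood ratio over the outcomes before round $\tau$, and let $\mathcal F_k$ be the event that this ratio ever leaves $[1/2,2]$. Stopped on leaving, it is a $\mathbb P_0$-martingale with mean $1$ and variance at most $4\,\mathbb E_0\sum_{t<\tau}\chi_{k,t}^2$. Chebyshev's inequality and (17) give
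$$\sum_kw_k\mathbb P_0(\mathcal F_k)\le16\cdot12D\le W/4 .$$

Outside $\mathcal F_k$ the ratio is at least $1/2$. So $\mathbb P_k(\mathcal E_k)\ge\frac12\big(\mathbb P_0(\mathcal E_k)-\mathbb P_0(\mathcal F_k)\big)$, and $\sum_kw_k\mathbb P_k(\mathcal E_k)\ge W/8$. Some $k\in\mathcal U$ therefore has $\mathbb P_k(\mathcal E_k)\ge1/8$. The regret on that instance is at least
$$\frac D{16}\ge\frac{\rho/2-2K}{16\cdot768}.\qquad∎$$
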